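# Horizon-Independent Linear Regression without Box or Continuation Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online linear regression when an adversary adaptively selects covariates and bounded labels, and the learner is not told the number of rounds $T$. Malek and Bartlett showed that a forward recursion is minimax optimal if the adversary obeys a covariate budget, a box condition and a continuation condition. The last of these caps the regret at a constant. We remove both the box and the continuation conditions. Against all covariate sequences that spend the budget, the recursion has regret at most $d\ln(T/4d)+o(1)$, and a strategy that knows $T$ can improve on this by at most $3(2/e)^{d/2}+o(1)$. We then treat a learner who knows only a compact set containing the average second-moment matrix of the covariates. For every such set of positive definite matrices, we determine the minimax regret up to $o(1)$ and give horizon-independent strategies that come arbitrarily close to it.

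## 1 Introduction

Online linear regression is a repeated game. In round $t$ the learner sees $x_t\in\mathbb R^d$, predicts $\hat y_t$, and then sees a label $y_t\in[-B_t,B_t]$. With $L_T(\theta)=\sum_{t\le T}(\theta^\top x_t-y_t)^2$, the regret is
$$R_T=\sum_{t=1}^T(\hat y_t-y_t)^2-\min_{\theta\in\mathbb R^d}L_T(\theta).$$

Let $\mathcal X$ be a class of finite covariate sequences. Write $R_T(\sigma,\mathcal X)$ for the supremum of the regret of strategy $\sigma$ over all labels and all length-$T$ sequences in $\mathcal X$. The minimax regret is $V_T(\mathcal X)=\inf_\sigma R_T(\sigma,\mathcal X)$. The strategy in this infimum may depend on $T$, but it sees the covariates one at a time.

The main theorem of Malek and Bartlett [2018, Theorem 3] concerns a strategy, (MMS), that uses a matrix $\Sigma\succ0$ and does not use $T$. It states that (MMS) attains the minimax regret $\gamma_0$ under a covariate budget $\mathcal A$, a box condition $\mathcal B$ and a continuation condition $\mathcal C$ with parameter $\gamma_0$. As Section 2 shows, $\mathcal C$ essentially assumes that the regret of (MMS) is at most $\gamma_0$. It therefore excludes the sequences on which regret grows with $T$. We ask whether optimality survives on those sequences.

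**Our contributions** We measure the cost of not knowing the horizon additively.

**Definition 1.** *The gap of a strategy $\sigma$ on $\mathcal X$ is $\limsup_{T\to\infty}\big(R_T(\sigma,\mathcal X)-V_T(\mathcal X)\big)$.*

1. Exact optimality of (MMS) needs neither $\mathcal A$ nor $\mathcal B$, and needs $\mathcal C$ only in the last round (Theorem 1). It does need a long enough game, even in the original setting.
2. Our main result drops $\mathcal B$, $\mathcal C$ and $\gamma_0$ altogether. On all sequences that spend the budget $\Sigma$, the gap of (MMS) is at most $\min\{2\ln2,\,3(2/e)^{d/2}\}$, although the regret itself grows like $d\ln(T/4d)$ (Theorem 2).
3. Suppose the only constraint is that $\frac1T\sum_tx_tx_t^\top$ lies in a known compact set $\mathcal M$ of positive definite matrices. Then $V_T=d\ln(T/2\pi)+2\ln Z(\mathcal M)+o(1)$ for an explicit integral $Z(\mathcal M)$, and mixtures of forward recursions have arbitrarily small gap (Theorem 3).

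The last two results assume a constant label bound. Throughout, asymptotics are for $T\to\infty$ with $d$ fixed.

**Outline** Section 2 reviews the forward recursion in a slightly more general form. Section 3 treats exact optimality, and Section 4 removes the continuation condition. Section 5 solves the second-moment games. The analysis of the adversary used in Sections 4 and 5 is in the appendix.

**Related Work** Vovk [2001] and Azoury and Warmuth [2001] proved logarithmic regret bounds that depend on the norm of the comparator. Takimoto and Warmuth [2000] solved the game with a constant covariate, whose value is $\ln T-\ln\ln T+o(1)$. Bartlett et al. [2015] solved the fixed-design game under the box condition and bounded the regret of their strategy by about $2d\ln T$.

Gaillard et al. [2019] obtained the upper bound $d\ln(1+T/d)+d$ for a learner who knows the Gram matrix (see also Qian et al. [2024]), and the lower bound $d(\ln(T/d)-\ln\ln T-3)$. These are the closest published bounds we know for the game of Section 5 with a single matrix, and their difference is unbounded. They also asked whether the factor 2 is inherent in the strategy of Bartlett et al. when the box condition fails. Lemma 2 shows that it is not.

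Some information about the covariates is essential: without it, sublinear regret is impossible for $d\ge2$ [Chen et al., 2026]. For log loss, constant terms analogous to ours were found by Xie and Barron [2000], and their attainability without the horizon was studied by Watanabe and Roos [2015].

## 2 The Forward Recursion

Let $\Pi_t=\sum_{i\le t}x_ix_i^\top$ and $s_t=\sum_{i\le t}y_ix_i$, so that $\min L_T=\sum_t y_t^2-s_T^\top\Pi_T^\dagger s_T$. For $b\ge0$, let $\alpha(b)$ be the root in $[0,1)$ of $\alpha=(1-\alpha)^2b$. Then
$$\frac b{1+2b}\le\alpha(b)\le b.\tag{1}$$

Start from $A_0\succ0$ and $r_0\in\mathbb R^d$. In round $t$, compute $b_t=x_t^\top A_{t-1}^{-1}x_t$, choose $\kappa_t\in[0,\alpha(b_t)]$, and set
$$A_t=A_{t-1}+(1-\kappa_t)x_tx_t^\top,\qquad \hat y_t=x_t^\top A_t^{-1}r_{t-1},\qquad r_t=r_{t-1}+y_tx_t.\tag{2}$$
Define $h_t=x_t^\top A_t^{-1}x_t$ and $D_t=\sum_{i\le t}\kappa_ix_ix_i^\top$. Thus $A_t=A_0+\Pi_t-D_t$.

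The strategy (MMS) is the case $A_0=\Sigma$, $r_0=0$, $\kappa_t=\alpha(b_t)$, and $A_t^{-1}$ is then the matrix $P_t$ of Malek and Bartlett. In this case the Sherman–Morrison formula gives
$$h_t=(1-\kappa_t)b_t=\frac{\kappa_t}{1-\kappa_t},\qquad \det A_t=(1+h_t)\det A_{t-1}.\tag{3}$$
The equality case of the next lemma is the calculation underlying Bartlett et al. [2015].

**Lemma 1.** *The recursion (2) satisfies*
$$\sum_{t\le T}(\hat y_t^2-2y_t\hat y_t)\le r_0^\top A_0^{-1}r_0-r_T^\top A_T^{-1}r_T+\sum_{t\le T}y_t^2h_t,$$
*with equality if $\kappa_t=\alpha(b_t)$ for all $t$.*

*Proof.* Expanding gives $r_t^\top A_t^{-1}r_t=r_{t-1}^\top A_t^{-1}r_{t-1}+2y_t\hat y_t+y_t^2h_t$. By Sherman–Morrison,
$$r_{t-1}^\top(A_{t-1}^{-1}-A_t^{-1})r_{t-1}=\big(1-\kappa_t+(1-\kappa_t)^2b_t\big)\hat y_t^2.$$
The coefficient of $\hat y_t^2$ is at least 1, and equals 1 when $\kappa_t=\alpha(b_t)$. Combine the two identities and sum over $t$. □

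In particular, on every sequence the regret of (MMS) is
$$R_T=\sum_{t\le T}y_t^2h_t+s_T^\top(\Pi_T^\dagger-A_T^{-1})s_T.\tag{4}$$

In terms of the matrices of (MMS), the conditions of Malek and Bartlett are as follows.

- $\mathcal A(\Sigma)$: the budget is respected, $D_T\preceq\Sigma$.
- $\overline{\mathcal A}(\Sigma)$: the budget is spent, $D_T=\Sigma$, or equivalently $A_T=\Pi_T$.
- $\mathcal B(\Sigma)$: for all $t$, $\sum_{i<t}|x_t^\top A_t^{-1}x_i|B_i\le B_t$.
- $\mathcal C(\Sigma,\gamma_0)$: for all $t\le T$ and all admissible labels,
$$\sum_{i\le t}B_i^2h_i+s_t^\top(\Pi_t^\dagger-A_t^{-1})s_t\le\gamma_0.\tag{5}$$

Write $\mathcal{ABC}=\mathcal A\cap\mathcal B\cap\mathcal C$, and let $\mathcal C_{\rm end}$ require (5) only at $t=T$. The map $x\mapsto\Sigma^{-1/2}x$ preserves predictions and regret, so proofs about these classes may assume $\Sigma=I$.

## 3 Exact Optimality under One Condition

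**Theorem 1.** *Let $\Sigma\succ0$, $B_t\ge b>0$ and $\gamma_0\ge B_1^2$. For every class $\mathcal X$ with $\mathcal{ABC}\subseteq\mathcal X\subseteq\mathcal C_{\rm end}$ and every $T\ge(\gamma_0/b^2)e^{\gamma_0/b^2}$,*
$$R_T((\mathrm{MMS}),\mathcal X)=V_T(\mathcal X)=\gamma_0.$$

*Proof.* The upper bound follows from (4). For the lower bound we use one coordinate, so take $d=1$ and $\Sigma=1$.

For $q\in[0,1]$, consider the sequence $(B_1,qB_2,\dots,qB_T)$. Define $P_T=1/\Pi_T$ and $P_{t-1}=P_t+P_t^2x_t^2$. Multiplying the sequence by $\xi=\sqrt{P_0}$ makes $P_0=1$. The numbers $1/P_t$ then satisfy the recursion of (MMS), because $\alpha(h+h^2)=h/(1+h)$. So $A_T=\Pi_T$ and $D_T=1$.

The sum $S(q)=\sum_tB_t^2h_t$ is continuous in $q$, and $S(0)=B_1^2$. At $q=1$ we have $1=D_T\le\xi^2S(1)$, so (3) gives
$$S(1)\ge b^2\ln A_T\ge b^2\ln(\xi^2b^2T)\ge b^2\ln\big(b^2T/S(1)\big).$$
The assumption on $T$ forces $S(1)\ge\gamma_0$. Fix $q$ with $S(q)=\gamma_0$.

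Since $x_t/B_t$ is nonnegative and nonincreasing,
$$x_t\sum_{i\le j}B_ix_i\le B_t\Pi_j\qquad(j<t).\tag{6}$$
Together with $A_t\ge\Pi_t$, this proves $\mathcal B$.

At time $j$, the left side of (5) is largest for $y_i=B_i$, and it then equals the regret of (MMS) after $j$ rounds. Continue with the labels $y_t=x_ts_j/\Pi_j$, which are admissible by (6). The comparator incurs no further loss, so the regret cannot decrease. By (4) it ends at most at $\gamma_0$. Hence $\mathcal C$ holds, and the sequence lies in $\mathcal{ABC}$.

By $\mathcal B$, the predictions of (MMS) lie in $[-B_t,B_t]$. Let the adversary answer $-B_t$ when the learner predicts at least as much as (MMS), and $B_t$ otherwise. The learner loses at least as much as (MMS), whose regret is $S(q)=\gamma_0$. □

**Short Games** The original theorem is stated for all $T$, but some restriction is needed. Take $d=1$, $\Sigma=1$, $B_t=1$, $\gamma_0=3$ and $T=2$. For small $\xi>0$, the sequence $(\xi,\xi)$ lies in $\mathcal{ABC}$, and with labels $(1,1)$ the regret of (MMS) tends to 2 as $\xi\to0$. On any sequence, the predictions $\hat y_1=0$ and $\hat y_2=x_1x_2y_1\Pi_2^\dagger$ have regret at most $1+p(1-p)\le5/4$, where $p=x_1^2\Pi_2^\dagger$. So (MMS) is not minimax at this horizon. This is why Definition 1 concerns large $T$.

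## 4 Removing the Continuation Condition

From now on $B_t=1$. A common bound $B$ multiplies all regrets by $B^2$.

Every full-rank sequence lies in $\overline{\mathcal A}(\Sigma)$ for some $\Sigma$ [Malek and Bartlett, 2018, Lemma 1], and hence in $\overline{\mathcal A}(I)$ after a linear change of coordinates. This condition therefore fixes only the units in which the covariates are measured.

**Theorem 2.** *Let $\Sigma\succ0$ and $\varepsilon_d=-2\ln\Pr(\chi_d^2<2d)$. For $\mathcal X=\overline{\mathcal A}(\Sigma)$,*
$$d\ln\frac T{4d}-\varepsilon_d-o(1)\ \le\ V_T(\mathcal X)\ \le\ R_T((\mathrm{MMS}),\mathcal X)\ \le\ d\ln\frac T{4d}+o(1).$$
*Thus the gap of (MMS) is at most $\varepsilon_d\le\min\{2\ln2,\,3(2/e)^{d/2}\}$. For any fixed $\gamma_0$, the same holds for the class $\overline{\mathcal A}(\Sigma)\cup\mathcal C_{\rm end}(\Sigma,\gamma_0)$, which contains $\mathcal{ABC}$.*

We first bound how much $\sum_th_t$ a budget can buy. We then build an adversary that forces almost this much regret on every learner.

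### 4.1 Bounding the Regret

The proof tracks the trace of a matrix square root, a potential familiar from Duchi et al. [2011]. A reweighting pays for the rounds in which $h_t$ is large.

**Lemma 2.** *Let $T\ge d$ and $\eta=(d/T)^{1/4}$. On every length-$T$ sequence in $\mathcal A(\Sigma)$,*
$$\Big(1-\frac\eta2\Big)\sum_{t\le T}h_t\le d\ln\frac T{4d}+12d\eta.$$

*Proof.* Take $\Sigma=I$ and put $w_t=\sqrt{1-\kappa_t}\,x_t$. By (3) and $A_{t-1}\succeq I$,
$$A_t=A_{t-1}+w_tw_t^\top,\qquad h_t=w_t^\top A_{t-1}^{-1}w_t\le\|w_t\|^2,\qquad \sum_th_tw_tw_t^\top=D_T\preceq I.$$
Let $\Lambda=\{t:h_t>\eta\}$ and $E=\sum_{t\in\Lambda}h_tw_tw_t^\top$. Then $\sum_{t\in\Lambda}h_t^2\le\operatorname{tr}E\le d$, so $|\Lambda|\le d/\eta^2$.

Set $Q=(I-E/2)^{-1/2}$ and $\tilde A_t=QA_tQ$. Concavity of $X\mapsto\operatorname{tr}X^{1/2}$ and Cauchy–Schwarz give
$$\operatorname{tr}\tilde A_t^{1/2}-\operatorname{tr}\tilde A_{t-1}^{1/2}\le\tfrac12(Qw_t)^\top\tilde A_{t-1}^{-1/2}Qw_t\le\tfrac12\sqrt{h_t}\,\|Qw_t\|.$$
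Moreover,
$$\sum_{t\notin\Lambda}h_t\|Qw_t\|^2\le\operatorname{tr}\big(Q^2(I-E)\big)\le d,\qquad\sum_{t\in\Lambda}h_t\|Qw_t\|^2=\operatorname{tr}(Q^2E)\le2d.$$
Apply Cauchy–Schwarz to each group of rounds and use $\operatorname{tr}Q\le\sqrt2d$. This yields
$$\operatorname{tr}\tilde A_T^{1/2}\le\sqrt2d+\tfrac12\sqrt{Td}+\frac d{\sqrt2\eta}\le\tfrac12\sqrt{Td}\,(1+6\eta).$$
The arithmetic–geometric mean inequality now gives $\ln\det\tilde A_T\le d\ln(T/4d)+12d\eta$.

Finally, $h\le\ln(1+h)+h^2/2$ and $\ln\det Q^2\ge\frac12\operatorname{tr}E$. Hence, by (3),
$$\sum_th_t\le\ln\det A_T+\tfrac12\operatorname{tr}E+\frac\eta2\sum_th_t\le\ln\det\tilde A_T+\frac\eta2\sum_th_t.\qquad\square$$

### 4.2 An Adaptive Adversary

The adversary begins with a short stretch of tiny covariates, during which the least squares estimate settles at a random point. It then designs the remaining covariates for that point.

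Let $N=T^{1/5}$, $n_0=\lceil\sqrt T\rceil$ and $n=dn_0$. The *opening* consists of $n_0$ copies of $\sqrt{N/n_0}\,e_i$ for each standard basis vector $e_i$, so that $\Pi_n=NI$. For $t>n$, let $\ell_t=x_t^\top\Pi_t^{-1}x_t$.

**Definition 2.** *A continuous function $F$ on a nonempty bounded open set $\Theta\subset\mathbb R^d$ is attainable in $\mathcal X$ if, for every compact $K\subset\Theta$ and $\delta>0$, there is a $C>1$ with the following property. For all large $T$ and all $\theta\in K$, the opening extends to a length-$T$ sequence in $\mathcal X$ such that*
$$\|x_t\|\le C\quad\text{and}\quad|\theta^\top x_t|\le1-1/C\qquad(t>n),\tag{7}$$
$$\ln\det(\Pi_T/T)-\sum_{t>n}\ell_t(\theta^\top x_t)^2\ge F(\theta)-\delta.\tag{8}$$

**Lemma 3.** *If $F$ is attainable in $\mathcal X$, then*
$$\liminf_{T\to\infty}\Big(V_T(\mathcal X)-d\ln\frac T{2\pi}\Big)\ge2\ln\int_\Theta e^{F(\theta)/2}\,d\theta.$$

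The proof is in Appendix A.

**Lemma 4.** *The function $F(\theta)=-d\ln(4d)-\|\theta\|^2$ on $\{\|\theta\|^2<2d\}$ is attainable in $\overline{\mathcal A}(I)$.*

*Proof.* After the opening, $A_n$ and $D_n$ are multiples of $I$. Since $\kappa_t\le b_t\le\|x_t\|^2$, we have $D_n\preceq(N^2/n_0)I=o(1)I$. So $NI\preceq A_n\preceq(N+1)I$ for large $T$.

Choose an orthonormal basis $f_1,\dots,f_d$ with $\theta^\top f_i=\|\theta\|/\sqrt d$ for all $i$. Let $m=\lfloor(T-n)/d\rfloor$ and $\xi\in[1/4,1]$. For each $i$, play $\sqrt{\xi j/m}\,f_i$ for $j=1,\dots,m$. Fill any remaining rounds with zeros.

The recursion acts separately and identically on the $d$ directions. The following estimates are uniform in $\xi$ and $j$, and do not involve $\theta$. Since $\kappa_t\le b_t\le1/N$, we have $\kappa_t=(1+o(1))b_t$. Before step $j$, the relevant eigenvalue of $A$ is $(1+o(1))(N+\xi j^2/(2m))$. As $N=o(m)$, the budget spent in each direction is
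$$(1+o(1))\sum_{j=1}^m\frac{(\xi j/m)^2}{N+\xi j^2/(2m)}=(1+o(1))\frac{2\xi}m\sum_{j=1}^m\frac{j^2}{j^2+2mN/\xi}=2\xi+o(1).$$
By continuity in $\xi$, some $\xi=1/2+o(1)$ gives $D_T=I$ exactly.

For this choice, $\|x_t\|\le1$ and $(\theta^\top x_t)^2\le\xi\|\theta\|^2/d$, which gives (7) on compact subsets. Also $\Pi_T=(1+o(1))\frac T{4d}I$.

For $t>n$ we have $A_{t-1}\preceq I+\Pi_{t-1}\preceq(1+1/N)\Pi_t$, so $\ell_t\le(1+1/N)b_t=(1+o(1))\kappa_t$. Hence the sum in (8) is at most $(1+o(1))\theta^\top D_T\theta=(1+o(1))\|\theta\|^2$. □

*Proof of Theorem 2.* On $\overline{\mathcal A}(\Sigma)$ the last term of (4) vanishes, so Lemma 2 gives the upper bound. Lemmas 3 and 4 give the lower bound, because
$$d\ln\frac T{2\pi}-d\ln(4d)+2\ln\int_{\|\theta\|^2<2d}e^{-\|\theta\|^2/2}d\theta=d\ln\frac T{4d}-\varepsilon_d.$$
The probability $p=\Pr(\chi^2_d\ge2d)$ is at most $1/2$ by Markov's inequality and at most $(2/e)^{d/2}$ by Chernoff's. For $p\le1/2$ we have $-2\ln(1-p)\le3p$.

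Adding $\mathcal C_{\rm end}$ to the class cannot decrease $V_T$, and (MMS) has regret at most $\gamma_0$ on the added sequences. □

## 5 Second-Moment Constraints

The budget $\Sigma$ is defined through the recursion and must be known exactly. We now use a direct measure of scale and allow it to be uncertain. For a nonempty compact set $\mathcal M$ of positive definite matrices, let
$$\mathcal G(\mathcal M)=\{x_1^T:\ T\ge1,\ \Pi_T/T\in\mathcal M\}.$$
This class contains sequences of every length $T\ge d$ and places no separate constraint on individual covariates. Define
$$c(v)=\begin{cases}4v,&0\le v\le\frac12,\\[2pt]2+\ln\dfrac v{1-v},&\frac12<v<1,\\[4pt]\infty,&v\ge1,\end{cases}\qquad J(\theta)=\max_{M\in\mathcal M}\sqrt{\det M}\;e^{-c(\theta^\top M\theta)/2}.$$
Fix $\rho$ with $M\succeq\rho^{-2}I$ for all $M\in\mathcal M$. The function $J$ is continuous and vanishes when $\|\theta\|\ge\rho$. Let $Z=Z(\mathcal M)=\int J(\theta)\,d\theta$.

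**Theorem 3.** *For every such $\mathcal M$,*
$$V_T(\mathcal G(\mathcal M))=d\ln\frac T{2\pi}+2\ln Z(\mathcal M)+o(1).$$
*For every $\varepsilon>0$, some strategy that does not use $T$ has gap at most $\varepsilon$ on $\mathcal G(\mathcal M)$. The number of arithmetic operations it uses per round depends only on $\mathcal M$ and $\varepsilon$.*

For $d=1$ and a single known second moment, the formula reads $\ln T-1.499\ldots+o(1)$.

### 5.1 The Function $c$

The value $c(v)$ is the least cost, in the sense of the sum in (8), of accumulating average squared signal $v$. Let $g(z)=4\sqrt z$ on $[0,1]$ and $g(z)=3+z+\ln z$ for $z\ge1$. This function is increasing and concave, and it is continuously differentiable on $(0,\infty)$.

**Lemma 5.**

*(a) If $U:[0,1]\to(0,\infty)$ is Lipschitz with $0\le U'\le1$, then for every $k\ge0$,*
$$\int_0^1U'^2/U\ge g(kU(1))-g(kU(0))-k.$$

*(b) For all $v\ge0$, $\sup_{k\ge0}\,(g(kv)-k)=c(v)$.*

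*(c) For $v\in(0,1)$, there is a $U$ with $U(0)=0$, $U(1)=v$, $0<U'\le1$ on $(0,1]$, and $\int_0^1U'^2/U=c(v)$.*

*Proof.* (a) The case $k=0$ is trivial. Otherwise, integrate the inequality $p^2/u+k\ge kg'(ku)p$, which holds for $p\in[0,1]$ and $u>0$. For $ku\le1$ it is the arithmetic–geometric mean inequality. For $ku\ge1$ the difference of the two sides is $(1-p)(k-p/u)\ge0$.

(b) The concave objective is maximized at $k=4v$ for $v\le1/2$ and at $k=1/(1-v)$ for $1/2<v<1$. It is unbounded for $v\ge1$.

(c) For $v\le1/2$, take $U(\tau)=v\tau^2$. Otherwise take $U'(\tau)=\min\{\tau/\tau_0,1\}$ with $\tau_0=2(1-v)$. The intervals $[0,\tau_0]$ and $[\tau_0,1]$ then contribute $2$ and $\ln(v/(1-v))$. □

**Lemma 6.** *The function $2\ln J$ on $\{\theta\ne0:J(\theta)>0\}$ is attainable in $\mathcal G(\mathcal M)$.*

*Proof.* Fix $K$ and $\delta$. For $\theta\in K$, let $M$ attain $J(\theta)$ and put $v=\theta^\top M\theta$. By compactness, $v$ is bounded away from 0 and 1 uniformly on $K$.

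The rounds after the opening must have Gram matrix $G=TM-NI$, which is positive definite for large $T$. Put $u=\theta^\top G\theta$ and $f=G\theta/u$. Then $\theta^\top f=1$ and $\|f\|=O(1)$. The matrix $G-uff^\top$ is positive semidefinite and annihilates $\theta$. It therefore equals $\sum_{i=1}^{d-1}f_if_i^\top$, with $\theta^\top f_i=0$ and $\|f_i\|^2=O(T)$.

Fix a small $\eta>0$ and let $m=\lceil\eta T\rceil$. Play each $f_i/\sqrt m$ for $m$ rounds. These rounds contribute nothing to the sum in (8).

There remain $T'=T-n-(d-1)m$ rounds. Set $v'=u/((1-\eta)T')$. For small $\eta$ and large $T$, we have $v'<1$ and $c(v')\le c(v)+\delta$ uniformly on $K$. Take $U$ from Lemma 5(c) for $v'$, and define
$$u_j=(1-\eta)T'\,U(j/T'),\qquad p_j=u_j-u_{j-1}\in(0,1-\eta].$$
Play $\sqrt{p_j}\,f$ for $j=1,\dots,T'$. Then $\Pi_T=TM$ and (7) holds.

At step $j$ we have $\Pi_t\succeq u_jff^\top$, so $\ell_t\le p_j/u_j$. By Cauchy–Schwarz on each interval $[(j-1)/T',j/T']$ and monotonicity of $U$,
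$$\sum_{t>n}\ell_t(\theta^\top x_t)^2\le\sum_j\frac{p_j^2}{u_j}\le\int_0^1\frac{U'^2}U\le c(v)+\delta.$$
Since $2\ln J(\theta)=\ln\det M-c(v)$, this is (8). □

### 5.2 Mixing Forward Recursions

Fix $\lambda>0$ and $t_0\ge2$, and let $\beta_t=(t+t_0)^{-2/3}\le1/2$. The *expert centered at $\mu$* runs (2) with
$$A_0=\lambda I,\qquad r_0=\lambda\mu,\qquad\kappa_t=\min\{\alpha(b_t),\beta_t\}.$$
The matrices $A_t$ and $D_t$ do not depend on $\mu$.

**Lemma 7.** *For every $\theta$, the cumulative loss of this expert is at most*
$$L_T(\theta)+\lambda\|\theta-\mu\|^2+\ln\det(I+\Pi_T/\lambda)+2\sum_t\beta_t^2-\theta^\top D_T\theta.$$

*Proof.* In Lemma 1, substitute $-r_T^\top A_T^{-1}r_T\le\theta^\top A_T\theta-2\theta^\top r_T$. This bounds the loss by $L_T(\theta)+\lambda\|\theta-\mu\|^2-\theta^\top D_T\theta+\sum_th_t$.

With $a=1-\kappa_t$, we have $\ln(\det A_t/\det A_{t-1})=-\ln(1-ah_t)\ge ah_t+a^2h_t^2/2$. Hence
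$$h_t-\ln\frac{\det A_t}{\det A_{t-1}}\le\kappa_th_t-\frac{a^2h_t^2}2\le\frac{\kappa_t^2}{2a^2}\le2\beta_t^2.$$
Sum over $t$ and use $A_T\preceq\lambda I+\Pi_T$. □

The negative term recovers the cost $c$, provided the comparator's predictions do not stray too far outside $[-1,1]$. Define the overshoot $\Omega_T(\theta)=\sum_{t\le T}(|\theta^\top x_t|-1)_+^2$.

**Lemma 8.** *Fix $\eta>0$, and let $T$ exceed a threshold depending only on $\lambda,t_0,\rho,\eta$. If $\|\theta\|\le\rho$ and $\Omega_T(\theta)\le T^{2/3}$, then for all $k\ge0$,*
$$\theta^\top D_T\theta\ge g(kv)-k-g(k\eta),\qquad\text{where }v=\theta^\top\Pi_T\theta/T.$$

*Proof.* Let $z_t=\theta^\top x_t$, $p_t=\min\{z_t^2,1\}$ and $u_t=\sum_{i\le t}p_i$. By Cauchy–Schwarz,
$$\sum_t(z_t^2-p_t)\le\Omega_T(\theta)+2\sqrt{T\,\Omega_T(\theta)}\le3T^{5/6}.$$
Take $T$ so large that $\lambda\rho^2+3T^{5/6}+2\le\eta T$ and $1/(\eta T)\le\beta_T$. Then $\theta^\top A_{t-1}\theta\le u_{t-1}+\eta T-2$. Since $z_t^2\le b_t\,\theta^\top A_{t-1}\theta$, inequality (1) gives
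$$\alpha(b_t)\ge\frac{p_t}{u_{t-1}+\eta T}.$$
The right side is at most $\beta_t$, so it is also a lower bound on $\kappa_t$.

Let $U$ interpolate the values $U(t/T)=\eta+u_t/T$ linearly. Then
$$\theta^\top D_T\theta=\sum_t\kappa_tz_t^2\ge\sum_t\frac{p_t^2}{u_{t-1}+\eta T}\ge\int_0^1\frac{U'^2}U.$$
Apply Lemma 5(a), noting that $U(0)=\eta$ and $U(1)\ge v$. □

One further expert handles large overshoot. Reserving a little prior mass for exceptional sequences is a device of Xie and Barron [2000].

**Lemma 9.** *There is an expert, not using $T$, whose cumulative loss is at most $L_T(\theta)-\Omega_T(\theta)+(2\rho^2+16)\sqrt{1+\operatorname{tr}\Pi_T}$ for all $\|\theta\|\le\rho$.*

*Proof.* Let $\operatorname{clip}$ denote projection onto $[-1,1]$, and let $\phi_t(z)=(z-y_t)^2-(|z|-1)_+^2$. Its derivative is $2(\operatorname{clip}z-y_t)$. So $\phi_t$ is convex and 4-Lipschitz, and $\phi_t(z)\ge(\operatorname{clip}z-y_t)^2$.

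Run projected gradient descent on the ball of radius $\rho$, with losses $\theta\mapsto\phi_t(\theta^\top x_t)$ and steps $\eta_t=(1+\operatorname{tr}\Pi_t)^{-1/2}$, and clip its predictions. For nonincreasing steps and gradients $\nabla_t$, the regret of this method is at most $2\rho^2/\eta_T+\frac12\sum_t\eta_t\|\nabla_t\|^2$ [Zinkevich, 2003]. Here $\|\nabla_t\|\le4\|x_t\|$ and $\sum_t\eta_t\|x_t\|^2\le2/\eta_T$. □

We combine the experts with the Aggregating Algorithm [Vovk, 2001]. For labels in $[-1,1]$, and experts with prior weights $\nu_i$ and cumulative square losses $L^{(i)}$, its cumulative loss is at most $-2\ln\sum_i\nu_ie^{-L^{(i)}/2}$ at every time.

*Proof of Theorem 3.* Lemmas 3 and 6 give the lower bound on $V_T$. For the upper bound, fix $\varepsilon>0$ and make three choices, none involving $T$.

First, for $\bar k>0$ let $\bar c(v)=\max_{0\le k\le\bar k}(g(kv)-k)$, and define $\bar J$ from $\bar c$ as $J$ was defined from $c$. The function $\bar J$ is continuous and positive. By Lemma 5(b) and Dini's theorem, $e^{-\bar c/2}\to e^{-c/2}$ uniformly on compact sets as $\bar k\to\infty$. Choose $\bar k$ with $\int_{\|\theta\|\le2\rho}\bar J\le e^\varepsilon Z$.

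Second, normalize $\bar J$ to a probability density on the ball of radius $2\rho$. As $\lambda\to\infty$, its convolution with $\mathcal N(0,I/\lambda)$ converges to it uniformly on the ball of radius $\rho$. Fix a large $\lambda$ and approximate the convolution by a finite sum. This gives a finitely supported probability distribution $\nu$ such that
$$\sum_\mu\nu(\mu)\Big(\frac\lambda{2\pi}\Big)^{d/2}e^{-\lambda\|\theta-\mu\|^2/2}\ge e^{-2\varepsilon}\,\frac{\bar J(\theta)}Z\qquad(\|\theta\|\le\rho).\tag{9}$$

Third, choose $t_0$ with $2\sum_{t\ge1}\beta_t^2\le\varepsilon$, and $\eta>0$ with $g(\bar k\eta)\le\varepsilon$.

Give weight $e^{-\varepsilon}\nu(\mu)$ to the expert centered at $\mu$, and weight $1-e^{-\varepsilon}$ to the expert of Lemma 9. A round costs $O(d^2+d\,|\operatorname{supp}\nu|)$ operations.

Consider any play with $M=\Pi_T/T\in\mathcal M$, and let $\theta$ minimize $L_T$. The fitted values are an orthogonal projection of the labels, so $v=\theta^\top M\theta\le1$ and $\|\theta\|\le\rho$.

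**Case: $\Omega_T(\theta)>T^{2/3}$.** By Lemma 9, the regret is at most $O(\sqrt T)-T^{2/3}$, which is negative for large $T$.

**Case: $\Omega_T(\theta)\le T^{2/3}$.** For large $T$, Lemma 8 gives $\theta^\top D_T\theta\ge\bar c(v)-\varepsilon$. Combining the aggregation bound with Lemma 7 and (9),
$$R_T\le\ln\det\frac{\lambda I+TM}{2\pi}-\bar c(v)-2\ln\bar J(\theta)+2\ln Z+8\varepsilon.$$
Since $2\ln\bar J(\theta)\ge\ln\det M-\bar c(v)$, the terms in $\bar c$ cancel, leaving
$$R_T\le d\ln\frac T{2\pi}+2\ln Z+8\varepsilon+\frac{d\lambda\rho^2}T.$$

Both cases are uniform over the class, so this strategy has gap at most $8\varepsilon$. As $\varepsilon$ was arbitrary, both claims follow. □

**The Price of an Uncertain Scale** Malek and Bartlett raised the question of a misspecified scale. For second moments, Theorem 3 gives its exact asymptotic cost. For example, let $\mathcal M=\{M:I\preceq M\preceq\omega I\}$ and $d\ge2$. For $\theta\neq0$, we have $\det M\le\omega^{d-1}\theta^\top M\theta/\|\theta\|^2$. Equality holds for the matrix with eigenvalue 1 along $\theta$ and $\omega$ elsewhere. Hence
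$$e^{-c(\|\theta\|^2)/2}\le\omega^{-(d-1)/2}J(\theta)\le\|\theta\|^{-1}\mathbf 1\{\|\theta\|<1\}.$$
Both bounds are integrable, so $2\ln Z=(d-1)\ln\omega+O_d(1)$.

## 6 Conclusion

Without the box and continuation conditions, the forward recursion remains asymptotically minimax against adaptive covariates, up to an additive term that is exponentially small in the dimension. When scale is described by second moments, the minimax regret has an explicit constant term, and the asymptotic cost of not knowing the horizon can be made arbitrarily small.

Three questions remain open. We have not determined the exact gap of (MMS) within $[0,\varepsilon_d]$. The strategy in Theorem 3 depends on $\varepsilon$, and we do not know whether a single strategy has gap zero; for multinomial log loss, none does [Watanabe and Roos, 2015]. Finally, our mixture may use exponentially many experts in $d$, and we do not know whether polynomial time suffices.

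## A Proof of Lemma 3

We construct a random adversary and bound the expected regret of an arbitrary learner. Random parameters are used for lower bounds in this problem by Vovk [2001] and Gaillard et al. [2019]. The mutual information step follows the approach to log loss of Clarke and Barron [1994].

Fix $\delta>0$, a compact $K_0\subset\Theta$ of positive volume, and a compact neighborhood $K\subset\Theta$ of $K_0$. Take $C$ from Definition 2. Let $p$ be the density on $K_0$ proportional to $e^{F/2}$, and let $H(p)$ be its differential entropy. For $t\ge n$, write $\theta_t=\Pi_t^{-1}s_t$.

All labels are $\pm1$. The adversary plays as follows.

1. Draw $\vartheta\sim p$. During the opening, draw labels independently with means $z_t=\vartheta^\top x_t$.
2. Play the extension that Definition 2 provides for $\theta_n$, or for a fixed point of $K$ if $\theta_n\notin K$. Draw $y_t$ with conditional mean $m_t=\operatorname{clip}(\theta_{t-1}^\top x_t)$.

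The resulting covariate sequence always lies in $\mathcal X$. All error terms below are uniform over learners.

**The opening.** Here $|z_t|\le a$, where $a^2=O(N/\sqrt T)$. Since $\theta_n-\vartheta=N^{-1}\sum_{t\le n}(y_t-z_t)x_t$,
$$(1-a^2)d\le N\,\mathbb E\|\theta_n-\vartheta\|^2\le d.\tag{10}$$
Comparing the learner first with $\vartheta$ and then with $\theta_n$ gives
$$\mathbb ER_n=\sum_{t\le n}\mathbb E(\hat y_t-z_t)^2+N\,\mathbb E\|\theta_n-\vartheta\|^2.$$

Let $\bar z_t=\mathbb E[z_t\mid y_1^{t-1}]$. The relative entropy between $\pm1$ variables with means $z,\bar z\in[-a,a]$ is at most $(z-\bar z)^2/(2(1-a^2))$, because its second derivative in $z$ is $1/(1-z^2)$. By the chain rule for mutual information,
$$\sum_{t\le n}\mathbb E(\hat y_t-z_t)^2\ge\sum_{t\le n}\mathbb E(\bar z_t-z_t)^2\ge2(1-a^2)\,I(\vartheta;y_1^n).$$
The Gaussian maximizes entropy for a given second moment, so (10) implies $I(\vartheta;y_1^n)\ge H(p)-\frac d2\ln(2\pi e/N)$. Since $a^2\ln N\to0$,
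$$\mathbb ER_n\ge2H(p)+d\ln\frac N{2\pi}-o(1).\tag{11}$$

**Stability of the estimate.** For $t>n$, the recursive least squares identities are
$$\theta_t-\theta_{t-1}=\Pi_t^{-1}x_t\,(y_t-\theta_{t-1}^\top x_t),\qquad\min L_t-\min L_{t-1}=(1-\ell_t)(y_t-\theta_{t-1}^\top x_t)^2.\tag{12}$$
Define a stopping time $\zeta$. If $\|\theta_n-\vartheta\|>N^{-1/4}$, set $\zeta=n$. Otherwise let $\zeta$ be the first $t>n$ with $\|\theta_t-\theta_n\|>N^{-1/4}$, or $T$ if there is none.

For large $T$ and $n<t\le\zeta$, we have $\theta_n\in K$, and (7) gives $|\theta_{t-1}^\top x_t|\le1-1/C+CN^{-1/4}\le1$. No clipping occurs, so $\theta_{t\wedge\zeta}$ is a martingale.

Given the opening, the later covariates are deterministic, and
$$\sum_{t>n}\Pi_t^{-1}x_tx_t^\top\Pi_t^{-1}\preceq\sum_{t>n}(\Pi_{t-1}^{-1}-\Pi_t^{-1})\preceq I/N.$$
Apply the Azuma–Hoeffding inequality to each coordinate of the stopped martingale, and Hoeffding's inequality to each coordinate of $\theta_n-\vartheta$. This gives
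$$\Pr(\zeta<T)\le4d\,e^{-\sqrt N/(2d)}=o(1/T).$$

**The remaining rounds.** For $n<t\le\zeta$, the learner's conditional expected loss is at least $1-m_t^2$. By (12), the comparator's loss grows by $(1-\ell_t)(1-m_t^2)$ in conditional expectation. After time $\zeta$, the regret can fall by at most $\min L_T\le T$. Therefore
$$\mathbb E[R_T-R_n]\ge\mathbb E\Big[\mathbf 1\{\zeta=T\}\sum_{t>n}\ell_t(1-m_t^2)\Big]-o(1).$$

Let $\Delta=\ln\det(\Pi_T/N)=-\sum_{t>n}\ln(1-\ell_t)$. By (7), $\Delta=O(\ln T)$ and $\ell_t\le C^2/N$. Thus $(1-C^2/N)\Delta\le\sum_{t>n}\ell_t\le\Delta$.

On $\{\zeta=T\}$ we also have $|m_t^2-(\theta_n^\top x_t)^2|\le2CN^{-1/4}$. On this event, (8) and uniform continuity of $F$ on $K$ give
$$\sum_{t>n}\ell_t(1-m_t^2)\ge\Delta-\sum_{t>n}\ell_t(\theta_n^\top x_t)^2-o(1)\ge d\ln\frac TN+F(\vartheta)-\delta-o(1).$$

Taking expectations and adding (11),
$$V_T(\mathcal X)\ge d\ln\frac T{2\pi}+2H(p)+\mathbb EF(\vartheta)-\delta-o(1).$$
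By the choice of $p$, we have $2H(p)+\mathbb EF(\vartheta)=2\ln\int_{K_0}e^{F/2}$. Take the limit inferior in $T$, then let $\delta\downarrow0$ and $K_0\uparrow\Theta$. □
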